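# Linear and semidefinite relaxations of fixed rank convex quadratic maximization in binary variables: a jump between ranks three and four

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum of $\|Vx\|^2$ over $x\in\{0,1\}^n$ can be found in polynomial time when the number $d$ of rows of $V$ is fixed, by enumerating the extreme points of a zonotope. We ask whether one compact convex relaxation, with a feasible set independent of $V$, can do the same. For fixed $d\ge4$ it cannot. Even for integer entries bounded by $n$, and with an additive error of one allowed, linear relaxations need size $n^{\Omega((d-3)\log n)}$ and semidefinite relaxations need size $n^{\Omega(\sqrt{\log n})}$. These bounds use no complexity hypothesis. Rank four is where this growth begins: $O((\log\log n)^2)$ levels of the Sherali–Adams hierarchy are exact on every real instance of rank at most three.

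## 1 Introduction

The fixed-rank convex case of zero-one quadratic maximization (FRC 01QP) is the problem
$$f^*(V)=\max\{f(x)=\|Vx\|^2 : x\in\{0,1\}^n\},$$
where $V$ is a $d\times n$ matrix and $d$ is fixed. Allemand, Fukuda, Liebling and Steiner [1] reduced it to a search among the $O(n^{d-1})$ extreme points of the zonotope $V[0,1]^n$. Ferrez, Fukuda and Liebling [6] made this search practical. They also proposed the solved instances as tests for approximation methods such as the semidefinite algorithm of Goemans and Williamson.

The problem was recently shown to be W[1]-hard in the parameter $d$ [4, 5], which concerns growing rank. For unrestricted 01QP, neither linear [7] nor semidefinite [13] programs of polynomial size are exact. The hard objective of [13] is the concave knapsack function of Grigoriev [9]. On $m$ variables, any change of diagonal that makes it convex gives it rank at least $m-1$. For objectives of low rank, by contrast, few levels of a hierarchy give good approximations [2].

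One may therefore hope to strengthen the tractability of FRC 01QP to a compact formulation. Our purpose is to determine how far this is possible. A *relaxation* is a convex set $R$, independent of $V$, that contains $xx^T$ for every $x\in\{0,1\}^n$. It gives the bound $R(V)=\sup_{X\in R}\operatorname{tr}(V^TVX)$, and it is *exact* for $V$ if $R(V)=f^*(V)$. Sizes are defined in Section 2, and logarithms are binary.

**Theorem 1.1** *There is an absolute constant $c>0$ with the following property. Fix $d\ge4$ and let $n$ be sufficiently large. Suppose that $R(V)\le f^*(V)+1$ for all integer $d\times n$ matrices $V$ with entries in $[-n,n]$.*

1. *If $R$ is a linear relaxation, its size is at least $n^{c(d-3)\log n}$.*
2. *If $R$ is a semidefinite relaxation, its size is at least $n^{c\sqrt{\log n}}$.*

**Theorem 1.2** *There is a linear relaxation of size $n^{O((\log\log n)^2)}$ that is exact for every real $3\times n$ matrix. For each fixed $d$, there is one of size $n^{O(\log^2 n)}$ that is exact for every real $d\times n$ matrix.*

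Thus rank four joins perfect matching [15, 16] as a polynomially solvable problem with no compact linear or semidefinite formulation. We know of no earlier superpolynomial size bound for convex objectives of fixed rank.

Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4. Both proofs compare the quadratic growth of the objective with the dimension $d-1$ of the boundary of the zonotope. The two balance at $d=3$.

## 2 01QP and its relaxations

A relaxation is *linear of size $s$* if it is a linear image of a polyhedron with $s$ inequalities. It is *semidefinite of size $s$* if it is a linear image of an affine section of the cone of positive semidefinite $s\times s$ matrices.

A *conjunction* of width $k$ is a product of $k$ literals $x_j$ or $1-x_j$. A *conical $k$-junta* is a nonnegative combination of conjunctions of width at most $k$. Every nonnegative function of $k$ binary variables is a conical $k$-junta. Every affine function that is nonnegative on the cube is a conical 1-junta.

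The Sherali–Adams relaxation [17] of level $k\ge2$ consists of the matrices $(\mathcal L(x_ix_j))$. Here $\mathcal L$ ranges over the linear functionals on functions of degree at most $k$ that satisfy $\mathcal L(1)=1$ and are nonnegative on conjunctions. Its size is at most $(2n+1)^k$. It is exact for $V$ whenever $f^*-f$ is a conical $k$-junta.

For the lower bounds we use three known results. The *nonnegative rank* (respectively *psd rank*) of a matrix is the least $s$ for which its entries can be written $\langle A_i,B_j\rangle$ with nonnegative $s$-vectors (respectively positive semidefinite $s\times s$ matrices). The first result is a consequence of conic duality.

**Theorem 2.1 ([7, 8, 19])** *Let $R$ be linear (respectively semidefinite) of size $s$, and let $R(V)\le f^*(V)+1$ for all $V$ in a finite family. Then the matrix with entries $f^*(V)+1-\|Vx\|^2$, indexed by $V$ and $x$, has nonnegative rank (respectively psd rank) at most $s+1$.*

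**Theorem 2.2 ([12, Theorem 1.7])** *There are constants $c_0,C_0>0$ and, for each $b$, a map $\Gamma:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. Let $\phi:\{0,1\}^m\to\mathbb R_+$ have mean one, and let $b\ge C_0\log m$. Let $k$ be least such that $\phi+1/m$ is a conical $k$-junta. Then the matrix with entries $\phi(\Gamma(\alpha_1,\beta_1),\dots,\Gamma(\alpha_m,\beta_m))$, indexed by $\alpha$ and $\beta$, has nonnegative rank at least $2^{c_0b(k-8\deg\phi)}$.*

**Theorem 2.3 ([13, Theorem 3.8])** *Let $\phi:\{0,1\}^m\to[0,1]$ and $0<\epsilon\le1$. Suppose that $D:\{0,1\}^m\to\mathbb R$ satisfies, under the uniform distribution, $\mathbb E D=1$, $\mathbb E D\phi<-\epsilon$, and $\mathbb E Dq^2\ge0$ for all $q$ of degree at most $k$. For $n\ge2m$, the matrix with entries $\phi(x_S)$, indexed by the $m$-subsets $S$ of $\{1,\dots,n\}$ and by $x\in\{0,1\}^n$, has psd rank at least*
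$$\left(\frac{c_1\epsilon n}{km^2\|D\|_\infty\log n}\right)^{k/2}\left(\frac{\epsilon}{\|D\|_\infty}\right)^{3/2}\sqrt{\mathbb E\phi},$$
*where $c_1>0$ is an absolute constant.*

## 3 Zonotopes of dimension four and more

### The instances

Fix $d\ge4$ and let $N$ be large. Constants in $O(\cdot)$ may depend on $d$. Take $d$ blocks $x^t=(x_{t,1},\dots,x_{t,N})$ of binary variables. Let $Y_t$ be the number of ones in block $t$. Let $I_t$ be the number of pairs $a<a'$ with $x_{t,a}=0$ and $x_{t,a'}=1$. Put
$$S=\sum_tY_t-N+2,\qquad G(x)=S(S-1)+2d\sum_tI_t .$$
Then $0\le G\le O(N^2)$ and $\min G=0$. The first term is a knapsack function as in [9]. The second makes $-G$ a convex quadratic of low rank.

Indeed, $I_t=\sum_aax_{t,a}-Y_t(Y_t+1)/2$. Let $e\in\mathbb R^d$ be the vector of all ones, and let $u_t=de_t-e$. Then
$$G(x)=\gamma_0+\gamma^Tx-\frac1d\Big\|\sum_tY_tu_t\Big\|^2,$$
where $\gamma$ has integer entries of size $O(N)$.

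Let $V_N$ have the $dN+1$ columns
$$v^0=2N^6e,\qquad v^{t,a}=2N^3u_t-\gamma_{t,a}e .$$
Since $e$ is orthogonal to every $u_t$,
$$f(1,x)/d=4N^{12}+4N^6(\gamma_0-G(x))+(\gamma^Tx)^2,\qquad f(0,x)=O(N^8).$$
Hence $f^*/d=4N^{12}+4N^6\gamma_0+O(N^4)$, and
$$h(x):=\frac{f^*+1-f(1,x)}{4dN^6}=G(x)+O(N^{-2}).\tag{3.1}$$

Call a function *close to $G$* if it differs from $G$ by at most $1/(25d)$ everywhere. Let $\tau_a$ be the vector with $a$ ones followed by zeros, and write $x(Y)=(\tau_{Y_1},\dots,\tau_{Y_d})$. Let $\mathcal Y$ be the set of positive integer vectors with coordinate sum $N$, so that $|\mathcal Y|=\binom{N-1}{d-1}$. For $Y\in\mathcal Y$ and $s\ne t$,
$$G(x(Y))=2,\qquad G(x(Y-e_t))=G(x(Y-e_s-e_t))=0.\tag{3.2}$$

### Linear relaxations

**Lemma 3.1** *If a conical $k$-junta is close to $G$, then $k\ge(d-3)\log N-O(1)$.*

**Proof.** Write the junta as $\tilde h=\sum_C\omega_CC$, with $\omega_C\ge0$ and nonzero conjunctions $C$. Consider the functional
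$$\Phi(p)=\sum_{Y\in\mathcal Y}\Big(p(x(Y))-\sum_tp(x(Y-e_t))\Big).$$
By (3.2), $\Phi(\tilde h)\ge|\mathcal Y|$.

For a conjunction $C$, the vectors $Y$ with $C(x(Y))=1$ form a box, possibly empty. Only its lowest corner can contribute a positive term to $\Phi(C)$. So $\Phi(C)\le1$, and therefore $\sum\omega_C\ge|\mathcal Y|$. The mean of $\tilde h$ over the cube is at least $2^{-k}\sum\omega_C$ and at most $O(N^2)$. The claim follows. ■

**Proof of Theorem 1.1(1).** Take $N=\lfloor n^{1/(3C_0+7)}\rfloor$, $m=N^3$ and $b=\lceil C_0\log m\rceil$. Add dummy variables to view $h$ as a function of $m$ variables, and put $\phi=h/\mathbb Eh$. Then $\phi+1/m$ is a positive multiple of $h+O(1/N)$, which is close to $G$.

Index $1+dN2^b\le n$ of the coordinates by $0$ and by the pairs $(j,a)$, where $j$ is one of the $dN$ original variables and $a\in\{0,1\}^b$.

- Given $\alpha$, let $V_\alpha$ have $v^0$ in position $0$, $v^j$ in position $(j,\alpha_j)$, and zero columns elsewhere. Its entries are at most $n$ in absolute value, and its optimum is that of $V_N$.
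- Given $\beta$, set $x_0=1$ and $x_{(j,a)}=\Gamma(a,\beta_j)$.

By (3.1), the numbers $f^*+1-\|V_\alpha x\|^2$ form a positive multiple of the matrix in Theorem 2.2. Theorem 2.1 and Lemma 3.1 now bound the size from below by $2^{c_0b((d-3)\log N-O(1))}-1$. ■

### Semidefinite relaxations

We first bound the variation of a polynomial along a chain of the cube. Here $\|P\|$ is the maximum of $|P|$ on the cube.

**Lemma 3.2** *For every $\epsilon>0$ there is $C$ such that every $P:\{0,1\}^m\to\mathbb C$ of degree at most $k$ satisfies*
$$\sum_{a=1}^m|P(\tau_a)-P(\tau_{a-1})|\le C^km^\epsilon\|P\|.$$

The proof uses the search over hashed prefixes from Nisan's protocol for comparing two numbers [14]. Bun and Voronova [3] used such protocols to show that ordered search on $m$ items has approximate degree $\Omega(\log m/(\log\log m)^2)$. The lemma improves this to the optimal $\Omega(\log m)$.

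**Proof.** We may assume that $P$ is real and multilinear, that $\|P\|=1$, and that $k\ge1$. We use two classical facts about a univariate polynomial of degree at most $k$ that is bounded by one on $[-1,1]$. Its derivative at zero is at most $k$ in absolute value. Its absolute value at a real $t$ with $|t|\ge1$ is at most $(|t|+\sqrt{t^2-1})^k$.

Fix an integer $b\ge16^{1/\epsilon}$. The second fact, applied on lines through the center of the cube, bounds $|P|$ by $(4b)^k$ on $[-1,b]^m$. The first fact then gives
$$\sum_a|\partial_aP(\xi)|\le k(4b)^k\quad\text{for }\xi\in[0,b-1]^m.\tag{3.3}$$

After adding dummy variables, identify the variables in order with the leaves of a complete $b$-ary tree of depth $L\ge1$, where $16^L\le16m^\epsilon$. Give a node of depth $l\ge1$ the *type* $i$ if $2^{i-1}$ is the largest power of two dividing $l$. The types along a path from the root to a leaf sum to at most $2L$.

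Suppose that some nodes are marked. For a leaf $j$, start with $l=0$. For $i=\lfloor\log L\rfloor+1,\dots,1$, increase $l$ by $2^{i-1}$ if the path to $j$ has a marked node at depth $l+2^{i-1}$. Then take the node of this path at the final depth $l$. Let $\xi_j$ be the number of its marked children to the right of the path, with $\xi_j=0$ if $l=L$.

We have $0\le\xi_j\le b-1$. The search tests at most one node of each type, so $\xi_j$ has degree at most two in the marks of each type. If the marked nodes are exactly those on the path to leaf $a$, then $\xi=\tau_{a-1}$.

Now mark the nodes of type $i$ independently with probability $p_i$. Let $\alpha_a$ be the sign of $\partial_aP(\tau_{a-1})=P(\tau_a)-P(\tau_{a-1})$. Put
$$F(p)=\sum_a\alpha_a\,\mathbb E_a\,\partial_aP(\xi),$$
where under $\mathbb E_a$ the path to $a$ is forced to be marked. Then $F(0)$ is the sum to be bounded, and $F$ has degree at most $2k$ in each $p_i$.

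If $p_i\in[4^{-i},1]$ for all $i$, every path is fully marked with probability at least $16^{-L}$. For such $p$, (3.3) gives $|F(p)|\le16^Lk(4b)^k$. Extrapolating to zero in one variable at a time,
$$F(0)\le16^Lk(4b)^k\prod_{i\ge1}\Big(\frac{1+2^{-i}}{1-2^{-i}}\Big)^{2k}.$$
The product converges, which proves the lemma. ■

**Lemma 3.3** *Let $d=4$. If a sum of squares of functions of degree at most $k$ is close to $G$, then $k=\Omega(\log N)$.*

**Proof.** Write the sum as $\|q(x)\|^2$ with $q$ vector valued, and put $Q(Y)=q(x(Y))$. Let $\Delta_tQ(Y)=Q(Y)-Q(Y-e_t)$.

For $Y\in\mathcal Y$, (3.2) gives $1.99\le\|Q(Y)\|^2\le2.01$. It also shows that $\Delta_1\Delta_2Q(Y)$ and $\Delta_3\Delta_4Q(Y)$ both lie within $0.3$ of $Q(Y)$. Hence
$$W(Y):=\langle\Delta_1\Delta_2Q(Y),\Delta_3\Delta_4Q(Y)\rangle\ge1.99-0.6\sqrt{2.01}-0.09>1.$$

The polynomial $P(x,x')=\langle q(x),q(x')\rangle$ has degree at most $2k$ and norm $O(N^2)$. For real $\theta$ and $t=1,2$, define
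$$\Omega_tP=\sum_{a=1}^Ne^{\mathrm i\theta a}\big(P|_{x^t=\tau_a,\,x'^t=\tau_a}-P|_{x^t=\tau_{a-1},\,x'^t=\tau_a}\big).$$
For $t=3,4$, exchange the roles of $x$ and $x'$.

Each difference is a step of the chain obtained by interleaving the variables of $x^t$ and $x'^t$. By Lemma 3.2, $\Omega_t$ multiplies the norm by at most $C^{2k}(2N)^{1/8}$. It does not raise the degree in the remaining variables. Applying all four operators gives
$$\Big|\sum_{Y\in\{1,\dots,N\}^4}e^{\mathrm i\theta(Y_1+\dots+Y_4)}W(Y)\Big|\le C^{8k}\,O(N^{5/2}).$$
The coefficient of $e^{\mathrm i\theta N}$ obeys the same bound, and it is at least $\binom{N-1}3$. So $C^{8k}=\Omega(\sqrt N)$. ■

**Proof of Theorem 1.1(2).** Zero rows can be added, so we may take $d=4$. Let $m=4N$. By Lemma 3.3, there is $k=\Theta(\log N)$ such that $h+1/200$ lies outside the closed cone of sums of squares of functions of degree at most $k$. Choose a linear functional $\mathcal L$ on functions of degree at most $2k$ that is nonnegative on this cone and negative at $h+1/200$.

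A character $\chi$ of degree at most $2k$ is a product $\chi'\chi''$ of two characters of degree at most $k$. Since $(\chi'\pm\chi'')^2=2\pm2\chi$, we have $|\mathcal L(\chi)|\le\mathcal L(1)$. We may therefore normalize so that $\mathcal L(1)=1$. The function $D=\sum_\chi\mathcal L(\chi)\chi$ represents $\mathcal L$, and $\|D\|_\infty\le(m+1)^{2k}$.

Put $\phi=h/\|h\|$. Theorem 2.3 applies with both $\epsilon$ and $\mathbb E\phi$ at least $\Omega(N^{-2})$. Take $N=\lfloor2^{c_2\sqrt{\log n}}\rfloor$, with $c_2$ small enough that $\|D\|_\infty\le n^{1/4}$. On $n-1$ variables, the matrix $\phi(x_S)$ then has psd rank at least $n^{k/4-1}$.

Given $S$, place the generators $v^{t,a}$ in order at the positions in $S$. Place $v^0$ at position $n$, and zero columns elsewhere. By (3.1), the columns with $x_n=1$ of the matrix in Theorem 2.1 form a positive multiple of $\phi(x_S)$. Since $k=\Theta(\sqrt{\log n})$, the claim follows. ■

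## 4 Certificates from the arrangement

Theorem 1.2 follows from the next statement.

**Theorem 4.1** *Let $V$ be a real $d\times n$ matrix with $d$ fixed. Then $g=f^*-f$ is a conical $O(\log^2n)$-junta. If $d=3$, it is a conical $O((\log\log n)^2)$-junta.*

The idea is to locate $x$ in the hyperplane arrangement of $V$ at finer and finer scales, while remembering only the last $K$ scales. Forgetting lets false trails begin. We show that their cost is exponentially small in $K$ compared with a reserve $B$, and that a multiple of $B$ can be taken out of $g$.

We delete zero columns and assume $V\ne0$. Constants depend only on $d$, and the positive integer $K$ is chosen at the end. Write $p\preceq q$ if $q-p$ is a conical $O(K^2)$-junta. The implicit constant is enlarged only a bounded number of times.

Substituting constants for variables preserves $\preceq$. We also use the following rule, in the spirit of computation in expectation [11]. Suppose that a randomized decision tree of depth $O(K^2)$ outputs two functions $p,q$ at each leaf. Suppose that at each leaf either $p\preceq q$, or $q-p$ is affine and nonnegative on the subcube of the leaf. Then $\mathbb Ep\preceq\mathbb Eq$. To see this, multiply by the conjunction of each leaf and sum.

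### Distances and weights

Give the hyperplane orthogonal to the column $v^j$ the *weight* $w_j=\|v^j\|$. For $y\in\mathbb R^d$, let $\delta_j(y)$ be the distance from $y$ to this hyperplane. Let $\sigma_j(y)$ be $1$ if $\langle y,v^j\rangle>0$, and $0$ otherwise.

The function $\ell_y(x)=g(x)+\|Vx-y\|^2$ is affine and nonnegative on the cube. Its minimum, which we denote by $s(y)^2$, is attained at $\sigma(y)$. With brackets denoting indicators,
$$\ell_y(x)=s(y)^2+2\sum_jw_j\delta_j(y)[x_j\ne\sigma_j(y)].$$
The number $s(y)\ge 0$ is the distance from $(y,0)$ to $(V\sigma(y),\sqrt{g(\sigma(y))})$, a point of norm $\sqrt{f^*}$. Therefore
$$\|V\sigma(y)-y\|\le s(y),\qquad\big|\|y\|-\sqrt{f^*}\big|\le s(y).\tag{4.4}$$

Fix the constants
$$A=8d^2,\quad\varepsilon=\frac1{10A},\quad T=\frac3\varepsilon,\quad H=4AT+2,\quad M=A(3H+1).$$

**Lemma 4.2**

1. *The hyperplanes within distance $\rho$ of $y$ have total weight at most $A(\rho+s(y))$.*
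2. *Let $R=\|p-q\|>0$ and $s(p),s(q)\le\varepsilon R$. The hyperplanes that separate $p$ from $q$, and lie farther than $\varepsilon R$ from both, have total weight at least $R/2$.*

**Proof.** Let $W$ be the weight in (1). In some coordinate, the absolute values of the corresponding columns sum to at least $W/d$. Hence some $x$ that agrees with $\sigma(y)$ on all other indices has $\|Vx-y\|\ge W/(2d)$. Thus $W^2/(4d^2)\le\ell_y(x)\le s(y)^2+2\rho W$, which gives (1).

For (2), (4.4) shows that the indices where $\sigma(p)$ and $\sigma(q)$ differ have weight at least $(1-2\varepsilon)R$. By (1), those to be discarded have weight at most $4A\varepsilon R=0.4R$. ■

### Nodes and chains

Put $r_i=2^{1-i}\sqrt{f^*}$ for $0\le i\le L$, where $L\ge1$ satisfies $Mr_L<\min_jw_j$. A *node* $u$ on level $i$ has radius $r_u=r_i$ and a center $p_u$.

Level zero has a single node, the *root*, centered at the origin. The centers on level $i\ge1$ form a maximal subset of $\{y:s(y)\le r_i\}$ with pairwise distances at least $r_i$. Thus $s(p_u)\le r_u$ for every node. Order each level arbitrarily.

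Each node, with center $p$ and radius $r$, independently draws two tests.

**The fence.** Cover space by $O(1)$ closed cones with apex $p$, such that the unit directions in each cone differ by at most $\varepsilon/2$. In each cone take a point $q$ nearest to $p$ subject to $\|q-p\|\ge Tr$ and $s(q)\le\varepsilon\|q-p\|$, if there is one. Draw one of the hyperplanes given by Lemma 4.2(2), with probability proportional to its weight. The fence *holds* if $x_j=\sigma_j(p)$ for every drawn $j$.

**The audit.** Let $I=\{j:2Tr<\delta_j(p)\le3Hr\}$, a set of weight at most $Mr$. Make $K$ independent draws. Each returns $j\in I$ with probability $w_j/(Mr)$, and nothing with the remaining probability. A draw is a *hit* if $x_j\ne\sigma_j(p)$. The audit *passes* if there is no hit.

For every outcome of the draws, the following hold.

- (F1) If $\|y-p\|\le r$, every fence hyperplane has $\sigma_j(y)=\sigma_j(p)$ and $\delta_j(y)\ge r$.
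- (F2) If $\|y-p\|\ge Tr$ and $s(y)\le\varepsilon\|y-p\|$, some fence hyperplane has $\sigma_j(y)\ne\sigma_j(p)$ and $\delta_j(y)\ge\varepsilon\|y-p\|/2\ge r$.
- (F3) If $\|y-p\|\le Tr$, every audit hyperplane has $\sigma_j(y)=\sigma_j(p)$ and $\delta_j(y)\ge r$.

The first and third follow from the triangle inequality. For (F2), take the point $q$ chosen in a cone containing $y$. On the ray from $p$ through $q$, the point at distance $\|y-p\|$ from $p$ lies at least $\varepsilon\|y-p\|$ beyond the drawn hyperplane. It is within half that distance of $y$.

Fix $x$ and all draws. A node $u$ is a *leader* if its fence holds, and the fence of every earlier node on its level within distance $4Tr_u$ fails. Leaders on one level are more than $4Tr_u$ apart. The root is always a leader, since its fence is empty by (4.4).

A leader $u$ has *successor* $u'$ if $u'$ is the only leader on the next level within distance $2Tr_u$ of $u$, and the audit of $u'$ passes. A node has at most one predecessor, so the leaders form disjoint chains.

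Set $e_u=1$ if $u$ starts a chain and is not the root, or if $u$ ends a chain before level $L$. Otherwise set $e_u=0$.

The *view* of $u$ consists of the nodes within distance $12Tr_u$ on its own and the adjacent levels, together with their drawn hyperplanes. It has $O(1)$ nodes and $O(K)$ hyperplanes. The bits of $x$ on these hyperplanes determine $e_u$.

**Lemma 4.3** *Let $y\in\mathbb R^d$ and $\theta=(r_u+\|p_u-y\|)/(5T)$. If $e_u=1$, then either $s(y)>\theta$, or some $j$ in the view of $u$ has $x_j\ne\sigma_j(y)$ and $\delta_j(y)>\theta$.*

**Proof.** Suppose that $u$ is a leader and that neither alternative occurs. If $\|p_u-y\|\ge Tr_u$, then $\theta<\varepsilon\|p_u-y\|/2$, and the fence of $u$ fails by (F2). So $\|p_u-y\|<Tr_u$ and $\theta<r_u/2$.

Now (F1)–(F3) apply to each node in the view. If its radius is $r$, its fence holds when it is within $r$ of $y$. Its fence fails when it is at least $Tr$ from $y$, and its audit passes when it is closer than that.

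Each level of the view has a node within $r$ of $y$, by maximality or, for the root, by (4.4). Consider the earliest node of that level in the view whose fence holds. All nodes of its level within $4Tr$ of it belong to the view, so it is a leader. Any other leader of that level in the view would be within $2Tr$ of it, which is impossible.

These unique leaders satisfy the distance and audit conditions for succession. Hence $u$ has a predecessor and a successor whenever the corresponding levels exist, and $e_u=0$. ■

The next lemma is the only place where dimension three is special. Let $\pi_{uj}$ be the probability that $j$ is in the view of $u$.

**Lemma 4.4** *There is $\Lambda=O(Kn^{d-1})$, and for $d=3$ there is $\Lambda=O(K\log^2n)$, such that for all $y$, $R$ and $j$,*
$$\sum_ur_u^2\le\Lambda R^2,\qquad\sum_ur_u^2\pi_{uj}\le\Lambda Rw_j .$$
*Both sums run over the nodes with $r_u+\|p_u-y\|\le R$.*

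**Proof.** A fence draw returns $j$ with probability at most $2w_j/\|p-q\|$, and only if $\delta_j(p)\le\|p-q\|$. So every draw of either test returns $j$ with probability $O(w_j/(r+\delta_j(p)))$. This denominator varies by only a constant factor within a view. Therefore
$$\pi_{uj}=O\big(Kw_j/(r_u+\delta_j(p_u))\big).$$

A central arrangement has $O(n^{d-1})$ faces, and $p_u$ is within $r_u$ of $V\sigma(p_u)$. Hence each level has $O(n^{d-1})$ nodes. Summing over the levels with $r\le R$ gives the general bound. For $d=3$, the same count shows that the levels with $r\le R/n^2$ contribute $O(R^2)$ and $O(KRw_j)$ to the two sums.

There remain $O(\log n)$ levels. By (4.4), the centers on a level of radius $r$ lie within $r$ of a sphere about the origin, and hyperplane $j$ cuts this sphere in a great circle. By comparing volumes, $O(R^2/r^2)$ centers lie within $R$ of $y$. For $r\le t\le R$, only $O(Rt/r^2)$ of those lie within $t$ of the hyperplane. Splitting by dyadic values of $t$, the level contributes $O(R^2)$ and $O(KRw_j\log n)$. ■

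### Restricted problems

Define the reserve $B(x)=\sum_ur_u^2\,\mathbb Ee_u$, which is a conical $O(K)$-junta. For a node $u$, let $J_u=\{j:\delta_j(p_u)\le Hr_u\}$, a set of weight at most $Mr_u$. Let $x^u$ agree with $x$ on $J_u$ and with $\sigma(p_u)$ elsewhere. At the root $x^u=x$, and on level $L$ the vector $x^u$ is constant.

Call $(u,u')$ a *step* if $u'$ lies on the level after $u$, within distance $2Tr_u$ of $u$. For a step, $J_{u'}\subseteq J_u$, and $\sigma(p_u)=\sigma(p_{u'})$ outside $J_u$. Moreover $\delta_j(p_{u'})\le3Hr_{u'}$ for all $j\in J_u$.

For a step, let $F(x)$ be the total weight of the indices in $J_u\setminus J_{u'}$ at which $x$ differs from $\sigma(p_{u'})$. These are exactly the indices at which $x^u$ and $x^{u'}$ differ. Let $F'(x)$ be the corresponding weight in the audit set of $u'$. Both functions are affine, and $0\le F\le F'\le Mr_{u'}$.

**Lemma 4.5** *There is a constant $C_1$ such that $B\preceq C_1\Lambda\ell_y$ for every $y$, and $B(x^u)-B(x^{u'})\preceq C_1\Lambda r_{u'}F$ for every step.*

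**Proof.** Put $R_u=r_u+\|p_u-y\|$. By Lemma 4.3,
$$\mathbb Ee_u\preceq[R_u\le5Ts(y)]+\sum_j\pi_{uj}[R_u\le5T\delta_j(y)]\,[x_j\ne\sigma_j(y)].$$
Multiply by $r_u^2$, sum over $u$, and apply Lemma 4.4. This gives the first claim.

For the second, apply Lemma 4.3 to the input $x^u$ with $y=p_u$. It shows that $e_z(x^u)=0$ for every node $z$ with $r_z+\|p_z-p_u\|>5THr_u$. For any other node, $e_z(x^u)-e_z(x^{u'})$ is at most the number of indices in its view at which the two inputs differ. Lemma 4.4 applies again. ■

Put
$$\kappa=\frac1{2C_1\Lambda},\qquad\psi=g-\kappa B,\qquad\psi_u(x)=\psi(x^u).$$
Taking $y=Vx$ in Lemma 4.5 shows that $\psi\ge0$ pointwise. In particular, $\psi_u$ is a nonnegative constant when $J_u$ is empty.

**Lemma 4.6**

1. *For every node, $-O(2^{-K}r_u^2)\preceq\psi_u\preceq O(r_u^2)$.*
2. *For every step, $\psi_u-\psi_{u'}\succeq2F\,(r_{u'}-F')$.*

**Proof.** *Upper bound in (1).* Expand $g(x^u)=\ell_{p_u}(x^u)-\|Vx^u-p_u\|^2$ in the literals $[x_j\ne\sigma_j(p_u)]$. The absolute values of the coefficients sum to $O(r_u^2)$. Also $B\succeq0$.

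*Lower bound in (1).* We use sequential Monte Carlo estimation, an idea of Halton [10]. We may assume that $J_u$ has weight $W>0$. Put $\eta=2^{-K}W$. Given $y$, define for $j\in J_u$
$$t_j=\min\{\delta_j(y)+s(y)+\eta,\;W\},\qquad\Theta=\sum_{j\in J_u}w_j/t_j .$$
By Lemma 4.2(1), each dyadic range of values $t_j<W$ contributes at most $2A$ to $\Theta$. So $\Theta\le1+2AK$.

Draw $j$ with probability $\mu_j=w_j/(\Theta t_j)$, and put $\zeta=(x_j-\sigma_j(y))v^j/\mu_j$. Then $\mathbb E\zeta$ differs from $Vx^u$ by a vector independent of $x$. With $\zeta'$ an independent copy,
$$\operatorname{Var}\zeta=\tfrac12\mathbb E\|\zeta-\zeta'\|^2\preceq2\,\mathbb E\|\zeta\|^2=2\Theta\sum_{j\in J_u}w_jt_j[x_j\ne\sigma_j(y)].$$
Terms with $\delta_j(y)\ge s(y)+\eta$ have $t_j\le2\delta_j(y)$. By Lemma 4.2(1), the other terms sum to at most $8A(s(y)^2+\eta^2)$. Hence $\operatorname{Var}\zeta\preceq16A\Theta(\ell_y(x^u)+\eta^2)$.

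Averaging $O(K)$ draws therefore gives an unbiased estimate $y'$ of $Vx^u$ with
$$\mathbb E\ell_{y'}(x^u)=g(x^u)+\operatorname{Var}y'\preceq g(x^u)+\tfrac12\big(\ell_y(x^u)+\eta^2\big).$$
Iterate this $K$ times from $y_0=p_u$, which reads $O(K^2)$ bits. Writing $a_i=\mathbb E\ell_{y_i}(x^u)$, we obtain
$$a_K\preceq(2-2^{1-K})\big(g(x^u)+\eta^2/2\big)+2^{-K}a_0 .$$
Here $a_0\preceq O(r_u^2)$, while $a_K\succeq2\kappa B(x^u)\succeq0$ by Lemma 4.5. The lower bound follows.

*Proof of (2).* Write $q=p_{u'}$ and $\rho=r_{u'}$. From $g(x)=\ell_q(x)-\|Vx-q\|^2$ we get, with signs independent of $x$,
$$g(x^u)-g(x^{u'})=\sum_{j\in J_u\setminus J_{u'}}[x_j\ne\sigma_j(q)]\Big(2w_j\delta_j(q)\pm\langle v^j,Vx^u+Vx^{u'}-2q\rangle\Big).$$
Both $\|Vx^u-q\|$ and $\|Vx^{u'}-q\|$ are at most $\rho+A(2T+1)\rho+F'\le4AT\rho+F'$. Since $\delta_j(q)>H\rho$, each large parenthesis is an affine function bounded below by $2w_j(2\rho-F')$. Thus $g(x^u)-g(x^{u'})\succeq2F(2\rho-F')$. By Lemma 4.5, subtracting the reserve costs at most $\rho F/2$. ■

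### Summing along the chains

**Proof of Theorem 4.1.** Call a leader *mature* if its chain starts at the root or has at least $K$ nodes before it. For fixed draws, each of the following is determined by reading $O(K^2)$ bits: the maturity of a node, its successor, and its $K$th successor. Telescoping along the mature part of every chain gives
$$\psi=\sum_{u\text{ mature},\ u\to u'}(\psi_u-\psi_{u'})\;+\sum_{u\text{ mature, last}}\psi_u\;-\;\sum_z\psi_{z^+}.\tag{4.5}$$
Here $u\to u'$ denotes succession. The node $z$ runs over the starts of chains, other than the root, that have a $K$th successor $z^+$. We take expectations over the draws and treat the three terms in reverse order.

In the third term, $e_z=1$ and $r_{z^+}^2=4^{-K}r_z^2$. By Lemma 4.6(1), its expectation, with its sign, is $\succeq-O(4^{-K})B$.

In the second term, either $e_u=1$, or $u$ is on level $L$ and $\psi_u$ is a nonnegative constant. By the same lemma, its expectation is $\succeq-O(2^{-K})B$.

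For the first term we use double sampling, as in [18]. Fix a step $(u,u')$, and let $\chi$ indicate that it occurs in the sum. Let $\lambda$ indicate that $u'$ is a leader, which depends only on the fences. Make $K$ further audit draws for $u'$, and let $k$ be their number of hits. Then $\mathbb E(Mr_{u'}k/K)=F'$. By Lemma 4.6(2),
$$\mathbb E\chi(\psi_u-\psi_{u'})\succeq\mathbb E\,2\chi Fr_{u'}(1-Mk/K)\succeq-2M^2r_{u'}^2\,\mathbb E\lambda[\text{audit passes},\ k>K/M].$$

Fix the fences and all $2K$ draws, read their bits, and only then choose at random which half is the audit. The event in brackets requires more than $K/M$ hits in total. In that case the audit passes with probability at most $2^{-K/M}$, and it fails with probability at least $1/2$. Therefore
$$\mathbb E\lambda[\text{audit passes},\ k>K/M]\preceq2^{1-K/M}\,\mathbb E\lambda[\text{audit fails}]\preceq2^{1-K/M}\,\mathbb Ee_{u'} .$$
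The last relation holds because a leader whose audit fails has no predecessor. Each $u'$ belongs to $O(1)$ steps, so the first term has expectation $\succeq-O(2^{-K/M})B$.

Altogether, (4.5) gives
$$g=\psi+\kappa B\succeq\big(\kappa-O(2^{-K/M})\big)B .$$
By Lemma 4.4, the coefficient is nonnegative for some $K=O(\log n)$. When $d=3$, it is nonnegative for some $K=O(\log\log n)$. Then $g$ is a conical $O(K^2)$-junta. ■

## 5 Concluding Remarks

From rank four on, the enumeration method of [1, 6] achieves what no single linear or semidefinite relaxation of polynomial size can. The lower bounds concern feasible sets chosen before $V$ is known. They do not bound the running time of algorithms, and they do not exclude a small constant relative error.

Two gaps remain. For fixed $d\ge4$, the least size of an exact linear relaxation lies between $n^{\Omega(\log n)}$ and $n^{O(\log^2n)}$ by our results, and our semidefinite lower bound is weaker. For $d=3$, we have not decided whether polynomial size is attainable. In particular, we do not know whether the triangle inequalities alone are exact in rank three.
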